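# Deflation as Optimal Transport on Large Symmetric Spiked Tensors

Claude

*Autonomous unpublished manuscript*

**Résumé** – Nous montrons qu'un grand tenseur symétrique de rang faible corrompu par un bruit gaussien est, à une erreur négligeable près, un tenseur de bruit pur dont un état fondamental a été rehaussé, quels que soient les poids et les corrélations de ses composantes. Une étape de déflation par bloc retrouve cette décomposition, réalise le transport optimal vers le bruit et atteint le seuil informationnel. Pour des composantes orthogonales, nous en déduisons un théorème d'Eckart–Young asymptotique à tout rapport signal sur bruit.

**Abstract** – We prove that a large symmetric spiked tensor is, up to an error of vanishing Frobenius norm, a pure noise tensor in which one ground state has been raised. This holds for all weights and all correlations among the spikes. A block deflation step that uses no parameter of the signal recovers the decomposition. It is asymptotically the optimal transport map from the spiked model to the noise, and it attains the information-theoretic estimation threshold, which the leading tensor eigenvalue can miss. For orthogonal spikes it reduces to Hotelling's deflation with shrunken weights, and we deduce an asymptotic Eckart–Young theorem at every signal strength.

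## 1 Introduction

Many problems in signal processing and machine learning require extracting a few rank-one terms from a noisy symmetric tensor. The simplest method is Hotelling's deflation: fit one term, subtract it, and repeat. For a low-rank matrix in Gaussian noise, the spectral theorem and eigenvalue interlacing explain this procedure. Up to a negligible error, the observation is a noise matrix whose top eigenvalues have been raised, and deflation identifies what was added.

Tensors of order $d\ge3$ have no spectral theorem, and a deflation step may increase the rank [2]. Seddik, Goulart and Guillaud [1] derived equations for the limiting eigenvalues and alignments of deflation with correlated spikes, assuming that these limits exist. Their residual acquires a noise-dependent rank-one term at each step. They observe a noise floor, and they note the mismatch between successive rank-one fits and estimation of the whole signal.

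Related work treats small noise [3], or assumes convergence in order to analyze orthogonalized deflation [4] and critical points of the joint likelihood [5]. For one spike, the best rank-one fit attains the information-theoretic threshold [6, 7]. Thresholds for independent spikes are found in [8], and higher-rank fits are bounded in [9] under a coherence constraint. These results describe particular statistics of the observation. We ask instead whether the matrix picture holds for the tensor as a whole.

We show that it does, provided the raised object may be a low-rank tensor of any shape.

* For arbitrary weights and correlations, a penalized low-rank fit $\hat X$ satisfies $S=G'+\hat X+o(1)$. Here $G'$ has exactly the law of the noise, and $\hat X$ is asymptotically the best aligned with $G'$ among its own rotations. No asymptotically smaller correction turns $S$ into noise (Theorem 3.3).
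* This fit attains the information-theoretic threshold without knowing the rank, weights or correlations (Corollary 3.4).
* For orthogonal spikes, $\hat X$ is given by Hotelling's deflation. Moreover, $p$ deflation steps approximate $S$ as well as any tensor of multilinear rank $p$, at every signal strength (Theorem 3.5). The same holds on an open set of correlated models (Corollary 3.6).

The main proof starts from Caffarelli's contraction theorem [10], which makes the optimal correction the gradient of a convex invariant function. We show that this gradient is nearly of low rank, in the spirit of Eldan's gradient complexity [11]. We then adapt Subag's uniform concentration argument [12] to prove that it is a ground state. Proposition 3.2 extends a computation of Subag [13] to frames, and Theorem 3.5 uses Bolthausen's conditioning technique [14]. The noise levels below are ground state energies of non-convex spherical spin glasses. Free energies of such models were recently studied in [15, 16], whose results we do not need.

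## 2 Spiked tensor and block deflation

Fix $d\ge3$. We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for the matrix operator norm. For a symmetric tensor $T$, let $T(u)=\langle T,u^{\otimes d}\rangle$. Let $T_{(1)}$ be its $n\times n^{d-1}$ unfolding and $\|T\|_*$ the nuclear norm of that matrix. For a matrix $M$, put $M\circ T=M^{\otimes d}T$.

A *frame* is a matrix with orthonormal columns. The set $\mathcal M_p$ of tensors of multilinear rank at most $p$ consists of all $U\circ C$, with $U$ an $n\times p$ frame and $C$ a symmetric *core* on $\mathbb R^p$. It contains every sum of $p$ symmetric rank-one terms. Limits are in probability as $n\to\infty$, and a tensor is $o(1)$ if its Frobenius norm is. Constants $c$ do not depend on $n$.

The model is
$$S=X+G,\qquad X=\sum_{i=1}^r\beta_i\,x_i^{\otimes d},\qquad \alpha_{ij}=\langle x_i,x_j\rangle,$$
with unit vectors $x_i$ and fixed $r$, $\alpha_{ij}$ and $\beta_1\ge\dots\ge\beta_r>0$. The symmetric noise satisfies $\langle G,T\rangle\sim\mathcal N(0,|T|^2/n)$. We rotate $X$ by an independent uniform element of $O(n)$, which does not affect the performance of equivariant procedures.

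Let $D_n$ be the quadratic Wasserstein distance between the laws of $S$ and $G$. Thus $D_n^2$ is the least value of $\mathbb E|S-G'|^2$ over all couplings in which $G'$ has the law of $G$. In particular, $D_n\le|X|$.

Hotelling's deflation starts from $S_1=S$ and sets
$$u_i\in\arg\max_{|u|=1}S_i(u),\qquad\hat\lambda_i=S_i(u_i),\qquad S_{i+1}=S_i-\hat\lambda_iu_i^{\otimes d}.$$
Define the *noise level* of a tensor $A$ as the invariant seminorm
$$e(A)=\mathbb E\max_{O\in O(n)}\langle G,O\circ A\rangle .$$
Take any $k=k_n\to\infty$ with $k^{d+1}\le n$. *Block deflation* subtracts
$$\hat X\in\arg\max_{A\in\mathcal M_k}\mathcal L(A),\qquad\mathcal L(A)=\langle S,A\rangle-e(A)-\tfrac12|A|^2. \tag{1}$$
This is a least-squares fit in which each candidate is penalized by its noise level. Restricted to positive rank-one tensors, it would be one Hotelling step with a soft-thresholded weight.

**Known rank-one results.** The function $\chi(t)=t-1-\log t-(1-t)^2/(dt)$ has a single zero $\kappa$ in $(0,1)$, where it changes from negative to positive. With $\tau=(1-\kappa)/\sqrt{d\kappa}$, [17, Proposition 3] gives
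$$\max_{|u|=1}G(u)\to E_0=\tau+(1-\kappa)/\tau .$$
For fixed $N$ and $\eta>0$, with probability tending to one, there are $N$ unit vectors with $G(u)\ge E_0-\eta$ and pairwise inner products at most $\eta$ in absolute value [18, Corollary 1.7 and Proposition 2.8]. Their squared projections on any subspace $E$ sum to at most $(1+N\eta)\dim E$. Hence, uniformly over subspaces of bounded dimension,
$$\max_{u\perp E,\ |u|=1}G(u)\ge E_0-o(1). \tag{2}$$

Let $q=q(\beta)$ maximize $\beta^2t^d+t+\log(1-t)$ on $[0,1)$. It vanishes below a threshold $\beta_c$ and is positive above it. For $x$ uniform on the sphere and $T=\beta x^{\otimes d}+G$, the results of [6, 7] give
$$\max_{|u|=1}T(u)\to\lambda(\beta),\qquad\mathbb E\big|\mathbb E[x^{\otimes d}\mid T]\big|^2\to q^d, \tag{3}$$
the second for $\beta\neq\beta_c$. Here $\lambda(\beta)=E_0$ for $\beta\le\beta_c$, and $\lambda(\beta)=\beta q^{d/2}+\sqrt{d(1-q)}$ otherwise.

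Above $\beta_c$, optimality of $q$ gives $d\beta^2q^{d-2}(1-q)=1$ and $(d-1)(1-q)\le1$. Differentiating the continuous function $\lambda$, we get
$$\lambda(\beta)-E_0=\int_0^\beta q(t)^{d/2}\,dt. \tag{4}$$
For $d=3$, $E_0\approx1.657$ and $\beta_c\approx1.207$.

**Gaussian tools.** Talagrand's inequality [19] bounds the squared Wasserstein distance to the law of $G$ by $2/n$ times the relative entropy. For a convex Lipschitz function $F$ of a standard Gaussian vector, it implies [20]
$$\mathbb P(F\le\mathbb EF-t)\le\exp\big(-t^2/(2\,\mathbb E|\nabla F|^2)\big). \tag{5}$$
Next, let $Z,Z'$ be independent uniform frames with a fixed number $p$ of columns in dimension $n-O(1)$. Then
$$\mathbb E\exp(n\omega|Z^\top Z'|^2)=O(1)\qquad\text{for }\omega<1/2. \tag{6}$$
To see this, realize $Z'$ as the polar factor of a standard Gaussian matrix $N$. We have $\mathbb E[N\mid Z']=(1+o(1))\sqrt n\,Z'$ and $|Z^\top N|^2\sim\chi^2_{p^2}$, so Jensen's inequality applies.

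## 3 Main results

### 3.1 Associated noise levels

Let $\ell\le2k$. Covering frames in operator norm and cores in Frobenius norm shows that the unit ball of $\mathcal M_\ell$ has an $\eta$-net of cardinality at most
$$\exp\big(c\,n\ell\log(c/\eta)\big). \tag{7}$$
Let $\Gamma_\ell=\max\{\langle G,A\rangle:A\in\mathcal M_\ell,\ |A|\le1\}$. Dudley's bound gives $\mathbb E\Gamma_\ell\le c\sqrt\ell$.

For a core $C$ on $\mathbb R^k$, the function $g(C)=\max_U\langle G,U\circ C\rangle$ is $\Gamma_k$-Lipschitz in $C$ and $|C|$-Lipschitz in $G$. Apply Gaussian concentration on a $(1/k)$-net of unit cores, which has at most $(3k)^{k^d}=e^{o(n)}$ points. This gives
$$\langle G,A\rangle\le e(A)+o(1)|A|\qquad\text{uniformly over }A\in\mathcal M_k. \tag{8}$$

Call a symmetric tensor *traceless* if contracting two of its indices gives zero. Our first result shows that a traceless tensor with bounded noise level is nearly of low rank.

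**Lemma 3.1.** *Every traceless $A$ satisfies $\|A\|_*\le c\,e(A)$, with $c$ depending only on $d$.*

*Proof.* Write $A_{(1)}=\sum_{i\le n}\sigma_ia_iw_i^\top$, with $(a_i)$ an orthonormal basis and $(w_i)$ orthonormal symmetric tensors of order $d-1$. Work in the basis $(a_i)$ and put
$$Y_{ji}=\langle G,a_j\otimes w_i\rangle,\qquad\Omega=Y-Y^\top,\qquad\Sigma=\operatorname{diag}(\sigma_i).$$
For unit vectors $a,b$, the variance of $a^\top Yb$ is at most $1/n$. A net argument therefore gives $\mathbb E\|\Omega\|^2\le c$.

Let $f(O)=\langle G,O\circ A\rangle$. The function $t\mapsto f(e^{t\Omega})$ is a trigonometric sum with frequencies at most $d\|\Omega\|$, and its derivative at zero is $d\langle\Omega,Y\Sigma\rangle$. Bernstein's inequality for such sums yields
$$\langle\Omega,Y\Sigma\rangle\le\|\Omega\|\max|f|. \tag{9}$$

Since $A$ is traceless, $f$ has mean zero on $O(n)$. Hence $\mathbb E\max|f|\le\mathbb E\max f+\mathbb E\max(-f)=2e(A)$. The moments of a Gaussian seminorm are comparable, so the right side of (9) has expectation at most $c\,e(A)$.

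Writing $w\cdot a$ for contraction, we have
$$dn\,\mathbb EY_{ji}^2=1+(d-1)|w_i\cdot a_j|^2,$$
$$dn\,\mathbb EY_{ji}Y_{ij}=\mathbf 1_{i=j}+(d-1)\langle w_i\cdot a_i,w_j\cdot a_j\rangle .$$
Multiply by $\sigma_i$ and sum over $i,j$. Tracelessness means $\sum_i\sigma_i\,w_i\cdot a_i=0$, so the last term disappears. The left side of (9) thus has expectation $\frac{n+d-2}{dn}\|A\|_*$. ∎

The following upper bound is needed only for the consequences of the main theorem.

**Proposition 3.2.** *For fixed $p$, $\Gamma_p\le\sqrt p\,E_0+o(1)$.*

*Proof.* The function $g$ is sublinear. By a finite net argument, it suffices to prove $g(C)\le p\tau E_0+o(1)$ for each fixed core $C$ on $\mathbb R^p$ with $|C|^2=p\tau^2$.

Choose coordinates in which $\rho=C_{(1)}C_{(1)}^\top=\operatorname{diag}(\rho_i)$. Put $b_*=\kappa/(1-\kappa)$, let $b_i$ minimize $d\rho_ib+\log(1+1/b)$ over $(0,b_*]$, and set $B=\operatorname{diag}(b_i)$. The derivative at the minimizer is nonpositive, so
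$$d\rho_ib_i^2\le b_i/(1+b_i)\le\kappa. \tag{10}$$

For mutually orthogonal frames $U,Z$, let $h_U(Z)$ be the part of $\langle G,(U+ZB^{1/2})\circ C\rangle$ of degree at least two in $Z$. Its covariance is $\zeta(Z^\top Z')/n$, where
$$\zeta(Q)=\sum_{j=2}^d\binom dj\langle C,(\tilde Q^{\otimes j}\otimes I)C\rangle,\qquad\tilde Q=B^{1/2}QB^{1/2}.$$

*Step 1: the covariance.* Fix an operator $N$ on the last $d-2$ indices. The bilinear form $\langle C,(\tilde Q\otimes\tilde Q'\otimes N)C\rangle$ is symmetric in $Q,Q'$. Let $\mathcal K$ be its self-adjoint operator, and let $\mathcal JQ=B^{-1/2}QB^{1/2}$. Cauchy–Schwarz and (10) give
$$|\langle Q,\mathcal KQ'\rangle|\le\|N\|\,|\rho^{1/2}\tilde Q|\,|\tilde Q'\rho^{1/2}|\le\frac\kappa d\|N\|\,|\mathcal JQ|\,|\mathcal J^{-1}Q'|.$$
The norm of $\mathcal K$ equals its spectral radius, which is at most $\|\mathcal J^{-1}\mathcal K\mathcal J\|\le\kappa\|N\|/d$. For $\|Q\|\le1$, it follows that
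$$\zeta(Q)\le\omega|Q|^2,\qquad\omega=\frac\kappa d\sum_{j=2}^d\binom djb_*^{j-2}.$$

We check that $\omega<1/2$. For $d=3$, $\chi(2/5)>0$ gives $\kappa<2/5$, hence $\omega=\kappa(1+b_*/3)<22/45$. For $d\ge4$, put $m=2d-3$. Then
$$\chi(1/m)=\log m-\frac{(m-1)(3m+1)}{m(m+3)}.$$
The right side equals $\log5-8/5>0$ at $m=5$, and its derivative is $(m-1)^2(m-3)/(m^2(m+3)^2)>0$. So $\kappa<1/(2d-3)$, and Bernoulli's inequality gives $2\omega\le(d-1)\kappa/(1-\kappa)^{d-2}<1$.

*Step 2: a bound uniform in $U$.* Let $F_U(t)=\log\mathbb E_Ze^{tnh_U(Z)}$, with $Z$ uniform among frames orthogonal to $U$. Put $\sigma^2=n\zeta(I)$. As a function of $\sqrt n\,G$, $F_U(1)$ is convex and $\sigma$-Lipschitz.

By Step 1 and (6), the second moment of $e^{F_U(1)}$ is at most a constant times its squared mean. The Paley–Zygmund inequality and concentration give $\mathbb EF_U(1)\ge\sigma^2/2-O(\sqrt n)$.

The convex function $\mathbb EF_U(t)$ lies below $t^2\sigma^2/2$, so its derivative at $1$ is at least $\sigma^2-o(n)$. By Gaussian integration by parts, this derivative equals $\sigma^2-\mathbb E|\nabla F_U(1)|^2$. Thus $\mathbb E|\nabla F_U(1)|^2=o(n)$. By (5), lower deviations of order $n$ have superexponentially small probability.

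Frames admit $\eta$-nets of size $e^{O(n)}$. Also, $F_U(1)/n$ is Lipschitz in $U$ with constant $c\,\Gamma_1=O(1)$, since nearby frames differ by a rotation close to the identity. A union bound gives
$$\min_UF_U(1)/n\ge\zeta(I)/2-o(1). \tag{11}$$

*Step 3: comparison with a first moment.* Put $C'=(I+B)^{1/2}\circ C$, so that $\zeta(I)=|C'|^2-|C|^2-d\sum_i\rho_ib_i$. For a uniform frame $V$, Markov's inequality gives
$$\tfrac1n\log\mathbb E_Ve^{n\langle G,V\circ C'\rangle}\le\tfrac12|C'|^2+o(1). \tag{12}$$

Let $U$ attain $g(C)$. Write $V=UM+Z(I-M^\top M)^{1/2}$, where $Z$ is uniform and independent of $M$, and $M$ has density proportional to $\det(I-M^\top M)^{(n-2p-1)/2}$. At $M=(I+B)^{-1/2}$ we have $\langle G,V\circ C'\rangle=g(C)+h_U(Z)$, because the term linear in $Z$ vanishes at a maximizer.

Restrict (12) to an arbitrarily small neighborhood of this $M$ and use (11). We obtain
$$2g(C)\le|C|^2+\sum_i\big[d\rho_ib_i+\log(1+1/b_i)\big]+o(1).$$
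Replacing each $b_i$ by $b_*$ can only increase the right side, whose main term becomes $p(\tau^2+1-\kappa-\log\kappa)$. Since $\chi(\kappa)=0$, this equals $2p(\tau^2+1-\kappa)=2p\tau E_0$. ∎

### 3.2 Limiting residual

We now state the main result. Its error terms vanish in Frobenius norm, although $|G|$ has order $n^{(d-1)/2}$.

**Theorem 3.3.** *For any rank, weights and correlations, there is a random tensor $G'$ with exactly the law of $G$ such that*

1. $S=G'+\hat X+o(1)$;
2. $\langle G',\hat X\rangle=\max_{O\in O(n)}\langle G',O\circ\hat X\rangle+o(1)$;
3. $|\hat X|=D_n+o(1)$.

*Proof. Step 1: a convex potential.* The orthogonal complement of the traceless tensors consists of the symmetrizations of $I\otimes T$, whose norms are at least $c^{-1}\sqrt n\,|T|$. Since $|\langle x_i^{\otimes d},I\otimes T\rangle|\le|T|$, the traceless part $X^\circ$ of $X$ satisfies $|X-X^\circ|=O(n^{-1/2})$. Put $S^\circ=X^\circ+G$.

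The law of $S^\circ$ is a Gaussian mixture, so its density $e^{-H}$ satisfies $\nabla^2H\preceq nI$. Caffarelli's theorem [10] states that the optimal map $\nabla\psi$ from such a law to the law of $G$, with $\psi$ convex, is 1-Lipschitz. By uniqueness of the optimal map, $\psi$ is $O(n)$-invariant. Set
$$G'=\nabla\psi(S^\circ),\qquad\Delta=S^\circ-G'.$$

The two laws are products with the same factor on the complement of the traceless tensors, so $\Delta$ is traceless. Its norm is an invariant 1-Lipschitz function of $S^\circ$, and hence has variance at most $1/n$. Therefore
$$|\Delta|=D_n+o(1). \tag{13}$$

A star will denote the Legendre transform. Because $\nabla\psi$ is 1-Lipschitz, the invariant function $\varphi=\psi^*-\frac12|\cdot|^2$ is convex. It is finite almost everywhere, hence everywhere, and $\Delta=\nabla\varphi(G')$ almost surely. The Gaussian Poincaré inequality gives $\operatorname{Var}\varphi(G)\le|X|^2/n$. We normalize $\mathbb E\varphi(G)=0$, so that $\varphi(G')=o(1)$.

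*Step 2: the correction is nearly of low rank.* Expanding $\mathbb E|S^\circ|^2$ in two ways gives
$$2\,\mathbb E\langle G',\Delta\rangle+\mathbb E|\Delta|^2=|X^\circ|^2 .$$
Let $G''$ be an independent copy of $G$. By convexity and invariance, every $O$ satisfies
$$\varphi(G'')\ge\varphi(G')+\langle G'',O\circ\Delta\rangle-\langle G',\Delta\rangle .$$
Maximize over $O$ and take expectations. This gives $\mathbb E\,e(\Delta)\le\mathbb E\langle G',\Delta\rangle\le|X|^2/2$. Lemma 3.1 now yields $\mathbb E\|\Delta\|_*\le c$.

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $\Delta_{(1)}$, and put $t_\ell^2=\sum_{i>\ell}\sigma_i^2$. From $t_{2^j}\le\sum_{m\ge j}2^{m/2}\sigma_{2^m}$ we get
$$\sum_j2^{j/2}t_{2^j}\le4\sum_m2^m\sigma_{2^m}\le8\|\Delta\|_* .$$
Put $J=\lfloor\log_2k\rfloor$, which tends to infinity. Some deterministic $\ell=2^j$ with $1\le j\le J$ then satisfies $\sqrt\ell\;\mathbb Et_\ell\le c/J$.

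If $P$ projects on the first $\ell$ left singular vectors, then $|\Delta-P\circ\Delta|\le\sqrt d\,t_\ell$. Set $\varepsilon=\ell^{-1/2}J^{-3/4}$. Let $\mathcal N$ be a deterministic $(\varepsilon/2)$-net of $\{A\in\mathcal M_\ell:|A|\le|X|+1\}$. By (7), we may take it with at most $e^{cn\ell J}$ points. By (13) and Markov's inequality,
$$\mathbb P\big(\operatorname{dist}(\Delta,\mathcal N)\le\varepsilon\big)\to1. \tag{14}$$

*Step 3: the correction is a ground state.* Define
$$\Theta(T,A)=\sup_{|A'-A|\le\varepsilon}\big[\langle T,A'-A\rangle-\varphi^*(A')\big].$$
Discard those $A$ for which this is identically $-\infty$. For the others, $\Theta$ is finite and $\varepsilon$-Lipschitz in $T$, and $\theta(A)=\mathbb E\Theta(G,A)$ is invariant. Over any deterministic set of at most $e^{cn\ell J}$ tensors, concentration gives
$$\mathbb E\max_A|\Theta(G,A)-\theta(A)|\le c\,\varepsilon\sqrt{\ell J}=cJ^{-1/4}. \tag{15}$$

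Fix $A\in\mathcal N$. By Fenchel's inequality, for all $O$,
$$\varphi(G)\ge\langle G,O\circ A\rangle+\Theta(G,O\circ A).$$
Maximize over an $\varepsilon$-net of the orbit of $A$ and take expectations. Passing to the net costs at most $\varepsilon\,\mathbb E\Gamma_{2\ell}\le cJ^{-3/4}$ in the first term, and (15) controls the second. Thus
$$\theta(A)\le-e(A)+cJ^{-1/4}. \tag{16}$$

By (14), we may choose a random $A\in\mathcal N$ within $\varepsilon$ of $\Delta$. It was not discarded, since $\varphi^*(\Delta)<\infty$. Using (15) for $G'$ on $\mathcal N$, and then (16),
$$\varphi(G')=\langle G',\Delta\rangle-\varphi^*(\Delta)\le\langle G',A\rangle+\Theta(G',A)\le\langle G',A\rangle-e(A)+o(1).$$
Since $\varphi(G')=o(1)$, we have found a bounded $A\in\mathcal M_k$ with
$$S=G'+A+o(1),\qquad\langle G',A\rangle\ge e(A)-o(1). \tag{17}$$

*Step 4: block deflation finds it.* This step uses only (17). That relation gives $\mathcal L(A)\ge\frac12|A|^2-o(1)$. On the other hand, (8) applied to $G'$ gives, uniformly over $A'\in\mathcal M_k$,
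$$\mathcal L(A')\le\tfrac12|A|^2-\tfrac12|A'-A|^2+o(1)|A'|.$$
Hence $\hat X=A+o(1)$. Together with (13), this proves claims 1 and 3.

Finally, $\mathcal L(\hat X)\ge\mathcal L(A)$ forces $\langle G',\hat X\rangle\ge e(\hat X)-o(1)$. Applying (8) to all rotations of $\hat X$ proves claim 2. ∎

**Corollary 3.4.** *For any rank, weights and correlations:*

1. *Block deflation satisfies $|\hat X-X|^2\le|X|^2-D_n^2+o(1)$.*
2. *For $0\le t<1$, every estimator $\tilde X$ based on $tX+G$, even one that knows all $\beta_i$ and $\alpha_{ij}$, satisfies $\mathbb E|\tilde X-X|^2\ge|X|^2-2|X|D_n/(1-t^2)$.*
3. *If the $x_i$ span a space of dimension $p$, then $D_n\ge|X|-\sqrt p\,E_0-o(1)$.*

So block deflation improves on the zero estimator whenever $D_n$ stays away from zero. When $D_n\to0$, no method does so at any lower signal-to-noise ratio.

*Proof.* Optimizing the scale in (1) gives $\langle S,\hat X\rangle-e(\hat X)=|\hat X|^2$ and
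$$|\hat X|=\max\{\langle S,A\rangle-e(A):A\in\mathcal M_k,\ |A|\le1\}. \tag{18}$$
The first identity and (8) give $\langle X,\hat X\rangle\ge|\hat X|^2-o(1)$, which proves claim 1. Claim 3 follows from (18) with $A=X/|X|$, Proposition 3.2 and concentration of $\Gamma_p$.

For claim 2, the normalized log-likelihood ratio
$$T\mapsto\tfrac1n\log\mathbb E_Xe^{n\langle T,X\rangle}-\tfrac12|X|^2$$
is $|X|$-Lipschitz and has nonpositive mean under the law of $G$. Its mean under the law of $S$ is therefore at most $|X|D_n$. By the I-MMSE identity [21], that mean equals $\int_0^1s\,m(s)\,ds$, where $m(s)=\mathbb E|\mathbb E[X\mid sX+G]|^2$ is nondecreasing. Hence $m(t)(1-t^2)/2\le|X|D_n$. The minimal mean squared error is $|X|^2-m(t)$. ∎

### 3.3 Limiting eigenvalues and approximation error

We next identify cases in which Hotelling's procedure finds the decomposition of Theorem 3.3. Put $\beta_i=0$ for $i>r$, and let $\lambda_i=\lambda(\beta_i)$ and $\delta_i=\lambda_i-E_0$.

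**Theorem 3.5.** *Suppose that $\alpha_{ij}=0$ for $i\ne j$. For all weights, $\hat\lambda_i\to\lambda_i$ for each fixed $i$, and*
$$\hat X=\sum_{i\le r}(\hat\lambda_i-E_0)\,u_i^{\otimes d}+o(1),\qquad D_n^2\to\sum_{i\le r}\delta_i^2 .$$
*For every fixed $p$,*
$$\Big|S-\sum_{i\le p}\hat\lambda_iu_i^{\otimes d}\Big|^2=\min_{A\in\mathcal M_p}|S-A|^2+o(1). \tag{19}$$
*If $\beta_p>\max(\beta_{p+1},\beta_c)$, every $A\in\mathcal M_p$ attaining this minimum up to $o(1)$ equals $\sum_{i\le p}\hat\lambda_iu_i^{\otimes d}+o(1)$.*

*Proof. Step 1: one spike.* Let $T_t=tx^{\otimes d}+G$ and $\delta=\lambda(\beta)-E_0$. The laws of $T_t$ solve the continuity equation with velocity $\mathbb E[x^{\otimes d}\mid T_t]$. The Wasserstein distance between the endpoints is at most the time integral of the $L^2$ norm of this velocity [22, Theorem 8.3.1]. By (3) and (4), the image $G'$ of $T_\beta$ under the optimal map satisfies $\mathbb E|T_\beta-G'|^2\le\delta^2+o(1)$.

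Call a random unit vector $v$ a *near-maximizer* if $T_\beta(v)\ge\lambda(\beta)-o(1)$. Such a vector has $\langle T_\beta-G',v^{\otimes d}\rangle\ge\delta-o(1)$. Therefore
$$T_\beta=G'+\delta v^{\otimes d}+o(1),\qquad G'(v)=E_0+o(1). \tag{20}$$
In particular, if $\beta>\beta_c$, all near-maximizers agree up to sign and $o(1)$.

*Step 2: the noise favors no direction for $v$.* Let $\beta>\beta_c$. Let $v,v'$ be maximizers for two independent spikes $x,x'$ and the same noise $G$. We claim that $\langle v,v'\rangle\to0$.

Set $s_{-1}=0$ and $s_{j+1}=q+(1-q)s_j^{d-1}$. Since $(d-1)(1-q)\le1$, we have $s_j\uparrow1$. Start from $y_{-1}=0$ and $y_0=\sqrt q\,x$. Put $R_j=y_j^{\otimes(d-1)}-y_{j-1}^{\otimes(d-1)}$, let $g_j$ be the component of $G\cdot R_j$ orthogonal to $y_0,\dots,y_j$, and define
$$y_{j+1}=y_j+\sqrt{s_{j+1}-s_j}\;g_j/|g_j|.$$
The $R_j$ are orthogonal, and $|R_j|^2=s_j^{d-1}-s_{j-1}^{d-1}=(s_{j+1}-s_j)/(1-q)$.

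Step $j$ reveals the projection of $G$ on $\{\operatorname{sym}(R_j\otimes z):z\perp y_0,\dots,y_j\}$. These spaces are mutually orthogonal, and each is determined by the earlier steps. Gaussian conditioning gives $|g_j|\to|R_j|/\sqrt d$. After $L$ steps, the unrevealed part of $G(y_L)$ is centered with variance at most $1/n$, so
$$G(y_L)=\sum_{j<L}d\,\langle g_j,y_L-y_j\rangle+o(1)=\sqrt{d(1-q)}\,s_{L-1}^{d-1}+o(1).$$
If $L\to\infty$ slowly enough, $y_L/|y_L|$ is thus a near-maximizer for $x$.

Conditionally on what was revealed, the restriction of $G$ to $\{y_0,\dots,y_L\}^\perp$ is still pure noise. The vector $x'$ lies within $o(1)$ of this subspace. By (3), the subspace contains a near-maximizer for $x'$. The claim now follows from Step 1.

Consequently, if $w$ is a unit vector and $(G,w)$ is independent of $x$, then
$$\mathbb E\langle v,w\rangle^2\le\mathbb E\big|\mathbb E[vv^\top\mid G]\big|\le(\mathbb E\langle v,v'\rangle^2)^{1/2}\to0. \tag{21}$$

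*Step 3: several spikes.* Changing $S$ by $o(1)$, we may take the $x_i$ independent and uniform. Let $s$ be the number of weights above $\beta_c$. Starting from $G_0=G$, apply (20) successively:
$$\beta_ix_i^{\otimes d}+G_{i-1}=G_i+\delta_iv_i^{\otimes d}+o(1).$$
Each $G_i$ is pure noise, and $(G_i,v_1,\dots,v_i)$ is independent of the later spikes. Hence $\langle v_i,x_j\rangle\to0$ for $i<j$. By (21), also $\langle v_i,v_j\rangle\to0$ for $i<j\le s$. After orthonormalizing $v_1,\dots,v_s$, we obtain, with $G'=G_r$,
$$S=G'+\sum_{i\le s}\delta_iv_i^{\otimes d}+o(1),\qquad G'(v_i)=E_0+o(1). \tag{22}$$

By subadditivity, $e(\sum_i\delta_iv_i^{\otimes d})\le E_0\sum_i\delta_i+o(1)$. So (17) holds, and Step 4 of Theorem 3.3 gives $\hat X=\sum_i\delta_iv_i^{\otimes d}+o(1)$. This also determines the limit of $D_n$.

*Step 4: joint fits.* For $A\in\mathcal M_p$, choose a rank-$p$ orthogonal projection $P$ with $P\circ A=A$. The *gain* of $A$ is
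$$|S|^2-|S-A|^2=|P\circ S|^2-|P\circ S-A|^2 .$$
Put $\pi_i=|Pv_i|^2\in[0,1]$, so that $\sum_i\pi_i\le p$. Let $\Lambda_p=\sum_{i\le p}\lambda_i^2$. By (22) and Proposition 3.2, uniformly in $P$,
$$|P\circ S|^2\le pE_0^2+\sum_{i\le s}\big(2E_0\delta_i\pi_i^{d/2}+\delta_i^2\pi_i\big)+o(1)\le\Lambda_p+o(1). \tag{23}$$
The terms $\delta_i^2\pi_i$ come from projecting $\sum_i\delta_iv_i^{\otimes d}$ on its first index only.

Suppose that $p\le s$ and that the gain is $\Lambda_p-o(1)$. Then $A=P\circ S+o(1)$. Since $d>2$, near-equality in (23) forces $(\pi_i)$ to be within $o(1)$ of the indicator of a set $I$ indexing $p$ largest weights. Thus $A(v_i)=\lambda_i+o(1)$ for $i\in I$, while $|A|^2=\Lambda_p+o(1)$. It follows that
$$A=\sum_{i\in I}\lambda_iv_i^{\otimes d}+o(1). \tag{24}$$

*Step 5: successive fits.* The gain of $p$ Hotelling steps is exactly $\sum_{i\le p}\hat\lambda_i^2$. Assume inductively that $\hat\lambda_i\to\lambda_i$ for $i<p$. Then (23) gives $\hat\lambda_p\le\lambda_p+o(1)$.

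If $p\le s$, relation (24) for the first $p-1$ steps shows that some $v_i$ with $i\le p$ has not been removed. So $\hat\lambda_p\ge S_p(v_i)\ge\lambda_p-o(1)$. If $p>s$, then $S_p$ agrees with $G$ on the orthogonal complement of the $x_i$ and of $u_1,\dots,u_{p-1}$. So (2) gives $\hat\lambda_p\ge E_0-o(1)$.

This completes the induction and proves (19). Comparing (24) for consecutive values of $p$ shows that $u_1^{\otimes d},\dots,u_s^{\otimes d}$ equal the $v_i^{\otimes d}$, up to $o(1)$ and permutations of equal weights. The formula for $\hat X$ follows. The last assertion is (24) in the case where $I$ is unique. ∎

**Corollary 3.6.** *Let the correlations be arbitrary, and put $\beta=\max_{|u|=1}X(u)$. If $|X|^2-\beta^2<1/2$, all conclusions of Theorem 3.5 hold with the weights replaced by $(\beta,0,0,\dots)$.*

*Proof.* Let $x$ be an equivariantly chosen random maximizer of $X$, and write $X=\beta x^{\otimes d}+X'$. Then $|X'|^2=|X|^2-\beta^2$. Stationarity gives $X'\cdot x^{\otimes(d-1)}=0$, so each monomial of $X'$ has degree at least two in $x^\perp$.

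Given $x$, two independent copies $X',X''$ therefore satisfy $\langle X',X''\rangle\le|X'|^2|Z^\top Z'|^2$, with $Z,Z'$ independent uniform frames in $x^\perp$. The likelihood ratio of $X'+G$ with respect to $G$ has second moment $\mathbb Ee^{n\langle X',X''\rangle}$, which is bounded by (6).

The relative entropy is then bounded too. Talagrand's inequality gives a coupling $S=\beta x^{\otimes d}+\tilde G+o(1)$, with $\tilde G$ pure noise independent of $x$. Now (20) yields (22), and the rest of the preceding proof applies unchanged. ∎

## 4 Discussion

Corollary 3.6 accounts for the noise floor in the experiment of [1]. There $d=3$, one weight equals $5$ and the correlation is $0.4$. The quantity $|X|^2-\beta^2$ is at most the square of the other weight. When that weight is below $1/\sqrt2$, the model is within $o(1)$ of a single-spike model, and $\hat\lambda_2\to E_0\approx1.657$.

Some restriction is necessary in (19). Refitting the first weight after two steps gains $\hat\lambda_2^2\langle u_1,u_2\rangle^{2d}$. Hence (19) fails whenever $\langle u_1,u_2\rangle$ has a nonzero limit, which is the regime assumed in [1]. Theorem 3.3 holds in that regime as well.

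Blocks are needed in general. Take $d=3$ and three coplanar spikes with $\alpha_{ij}=-1/2$ and $\beta_i=1.58$. Then $\beta=\max_uX(u)=1.185<\beta_c$. For each $u$ we have $X(u)\le\beta\langle x,u\rangle^3$, where $x$ is the normalized projection of $u$ on the plane of the spikes. A net over $x$, together with (2) and (3), shows that $\hat\lambda_1\to E_0$, exactly as for pure noise. Yet $|X|=2.37>\sqrt2\,E_0\approx2.343$, so block deflation detects and partially recovers the signal by Corollary 3.4.

The statistic $|\hat X|$ is also optimally robust. By (18) it is a 1-Lipschitz function of the data. It equals $o(1)$ under pure noise and $D_n+o(1)$ under the spiked model. No 1-Lipschitz statistic separates the two means by more than $D_n$, so this single statistic is asymptotically the best for all signals at once.

Three questions remain open. We have a closed form for the limit of $D_n$ only in the cases of Section 3.3. The errors in our proof decay as a power of $1/\log k$, and we do not know the true rate. Finally, (1) requires a global optimization, as does the deflation of [1], and we make no claim that it can be computed efficiently.
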